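# Limits of Balancing for Certifying Individual Policy Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a finite sample bound on the error of individual policy values can be in off-policy evaluation. We determine the optimal size up to a universal constant, in terms of the horizon, the sample size, the imbalance between state distributions, and the number $d$ of linear features that the model may have missed. When the behavior and evaluation policies have identical state distributions, the squared error of the average value can be certified at rate $1/n$. For individual values, the best bound approaches a noise floor at rate $n^{-1/(2d)}$, and at rate $1/\log n$ if $d$ is unrestricted. This is so even when the model is exactly correct. The lower bound uses a ring of urns that recycles reward noise. The matching upper bound extrapolates the covariances of Bellman residuals.

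## 1 Introduction

Off-policy policy evaluation (OPPE) estimates the value of an evaluation policy $\pi$ from trajectories logged by a behavior policy $\mu$. Most guarantees concern the value averaged over initial states. Liu et al. [1] argued that applications such as personalized medicine need the *individual* values $V^\pi(s_0)$, and proved a finite sample bound on their mean squared error (MSE). The bound has three parts: the model's one-step prediction losses, a distance between factual and counterfactual state distributions, and a complexity term. It does not assume that the model is correct, so it serves as a certificate.

In a noisy environment this certificate is weak. Suppose that the rewards are fair signs, the horizon is $H$, and the model is perfect. The bound of [1] is then at least $2H^2$, while the MSE cannot exceed $H^2$ in any MDP with rewards in $[-1,1]$. On-policy rollouts would certify an MSE of $O(H)$. Can a better analysis close this gap off-policy, at least when the data are well balanced?

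We answer this question. Suppose that $\mu$ deviates from $\pi$ with probability at most $\varepsilon$ per step, and that their state distributions are within $\Delta$ in total variation. Suppose also that the model's errors can be described by $d$ unknown features with linear expected dynamics, where $d=\infty$ means no assumption. Given $n$ trajectories with unit noise, the smallest valid bound for an accurate model has order

$$
\mathcal R \;=\; H\;+\;\Delta H^2\;+\;\frac{\varepsilon H^2}{m\,N^{1/(2m)}},
\qquad N=\varepsilon nH,\quad m=\min\{d,\lceil\log N\rceil\}. \tag{1}
$$

For $\Delta=0$, our upper and lower bounds match for all $d\ge1$ and $n\ge H/\varepsilon$. For $\Delta>0$, they match when also $d\ge2$ and $n\le e^{\varepsilon\sqrt H}/4$. The table shows the perfectly balanced case, for fixed $\varepsilon$.

| Certificate for a correct model | Size |
|---|---|
| Average value | $O(H^2/n)$ |
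| Individual values, bound of [1] | at least $2H^2$ |
| Individual values, optimal bound for $d=\infty$ | $\Theta\big(H+H^2/\log(nH)\big)$ |
| Individual values, optimal bound for fixed $d$ | $\Theta\big(H+H^2(nH)^{-1/(2d)}\big)$ |

Perfect balance therefore settles the average value problem but not the individual one. Without structural assumptions, the bound of [1] can be improved by a logarithmic factor and no more. With $d$ missing features, certifying a root MSE of $\eta H$ requires $N=\Omega(\eta^{-4d})$.

## 2 Related Work

Representation balancing comes from treatment effect estimation [2] and was extended to MDPs in [1]. Lee et al. [3] balance state-action occupancies instead of factual and counterfactual histories, and our $\Delta$ measures an imbalance of that kind. Marginalized importance sampling [4, 5] estimates average values through occupancy ratios. The lower bounds of Foster et al. [6] and Jia et al. [7] show that coverage and value realizability do not suffice for efficient offline RL. They concern average values and need a shift in the state distribution, whereas our main construction has none. We borrow their standard device of hiding a latent state among many observations.

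Model selection methods for OPPE [8, 9] assume that some candidate is accurate, or give bounds involving its unknown approximation error. They do not certify that error. Sajed et al. [10] certify value error using fresh on-policy rollouts. Sutton and Barto [11, Section 11.6] show that value and Bellman errors can be unidentifiable when states are aliased. Barber [12] and Lee and Barber [13] prove that distribution-free confidence intervals for a regression function cannot shrink to zero unless covariates repeat. The first term of (1) is a sequential form of that phenomenon. Inference on long-run variance is also known to be ill-posed without restrictions [14]. To our knowledge, the third term of (1) and its dependence on $d$ are new.

The closest techniques are those of Dann et al. [15], who study agnostic policy search in MDPs of rank $d$. They extrapolate expected rewards by the Cayley–Hamilton theorem, and use a slowly advancing latent chain for their lower bound. Their sample complexity bounds scale as $(H/d)^{4d}$ and $(H/d)^{d/2}$. We adapt both ideas to covariances, and for our problem obtain the exact exponent. Linear representations in our sense are those of Parr et al. [16]. We also use van der Corput's inequality and the even-subgraph expansion familiar from the Ising model.

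## 3 Preliminaries: Notation and Setting

An MDP $M$ has an initial distribution $p_0$, a time-homogeneous joint law of reward and next state given $(s,a)$, and a horizon $H\ge2$. We observe $n\ge3$ independent trajectories of a known Markov policy $\mu$. The evaluation policy $\pi$ is deterministic, and

$$\mu(\pi(s)\mid s)\ge1-\varepsilon\ \text{ for all } s,\qquad 1/H\le\varepsilon\le1/2 .$$

Let $\bar r$, $P$ and $V_h$ be the mean reward, transition operator and $h$-step value function of $\pi$. Let $p_t^\pi$ and $p_t^\mu$ be the laws of $s_t$ under the two policies. We write $\|f\|_{p_0}^2=\mathbb E f(s_0)^2$. Logarithms are natural, and $C$ denotes universal constants.

A model $\widehat M$ is fixed in advance, for example by fitting it on separate data. Its value functions are $\widehat V_h$, with $\widehat V_0=0$. Its MSE for individual values is $\|\widehat V_H-V_H\|_{p_0}^2$.

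**Definition 1.** For $1\le h\le H$, the residual and its mean are

$$\xi_h(s,r,s')=r+\widehat V_{h-1}(s')-\widehat V_h(s),\qquad \bar\xi_h(s)=\mathbb E[\xi_h\mid s,\pi(s)].$$

The reward and transition losses of [1] are the squares of two terms whose sum is $\bar\xi_h$. In particular, $\bar\xi_h=0$ when $\widehat M=M$.

**Definition 2.** The model *misses at most $d$ features* if all the errors $V_h-\widehat V_h$, $h\le H$, lie in a linear space $\mathcal F$ of bounded functions with $\dim\mathcal F\le d$ and $P\mathcal F\subseteq\mathcal F$.

Equivalently, the errors are linear in some representation $\phi(s)\in\mathbb R^d$ whose expected next value is linear in $\phi(s)$. This representation is unknown and otherwise arbitrary.

**Definition 3.** The class $\mathcal C(\widehat M,\sigma,d,\Delta)$ consists of the MDPs in which:

1. $|\xi_h|\le\sigma$ almost surely, for every $h$ and from every pair $(s,\pi(s))$;
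2. the model misses at most $d$ features;
3. $\mathrm{TV}(p_t^\pi,p_t^\mu)\le\Delta$ for every $t<H$.

A statistic $U$ is a *valid bound* if $\mathbb P_M(\|\widehat V_H-V_H\|_{p_0}^2\le U)\ge0.9$ for every $M$ in the class.

A useful bound must be valid on the whole class and small when the model happens to be right.

## 4 Optimal Error Bounds for Individual Policy Values

All our lower bounds hold at one instance. The MDP $M_0$ has state space $[0,1)$ and actions $\{0,1\}$. Whatever the actions, its states are independent and uniform, and its rewards are independent fair signs. The policy $\pi$ always plays $1$, and $\mu$ plays $1$ with probability $1-\varepsilon$ in every state. We take $\widehat M=M_0$, so $\widehat V_h=0$ and $\xi_h=r$.

The lower bound allows any estimator in place of the model's prediction, so refitting the model does not avoid it.

**Theorem 1.** *Let $1\le d\le\infty$ and $0\le\Delta\le1$. Let a function $\widetilde V$ and a number $U$ be computed from the data, with $\mathbb P_M(\|\widetilde V-V_H\|_{p_0}^2\le U)\ge0.9$ for all $M\in\mathcal C(M_0,1,d,\Delta)$. Then*

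$$\mathbb P_{M_0}\left(U\ge\frac1{384}\Big(H+\frac{\varepsilon H^2}{mN^{1/(2m)}}\Big)\right)\ge\frac12 .$$

*If $d\ge2$ and $n\le e^{\varepsilon\sqrt H}/4$, then $\mathbb P_{M_0}(U\ge\mathcal R/384)\ge1/2$.*

**(Proof Sketch)** For the third term of (1), hide in the state a ring of $m$ urns, each holding $L$ balls with random signs. Following $\pi$ moves one random ball from each urn to the next. The reward is the sign of the ball leaving the last urn. Deviating from $\pi$ redraws all signs.

The state is uniform under every action sequence, and the $m$ urn sums have linear expected dynamics. Under $\pi$ the same $mL$ signs are paid repeatedly, so individual values have second moment at least $H^2/(mL)$.

The data follow $\pi$ in about $N$ runs of length about $1/\varepsilon$. To be paid twice in one run, a ball must make $m$ unlikely moves. Because the signs are symmetric, these repeats are detectable only at second order, and the squared Hellinger distance from $M_0$ is $O(N(2/(\varepsilon L))^{2m})$. We may therefore take $L$ of order $N^{1/(2m)}/\varepsilon$. Appendix A gives the full proof. ∎

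The MDPs in this proof are favorable cases for the bound of [1]. The support and ignorability assumptions hold. Actions are independent of states, so the factual and counterfactual distributions of [1] coincide at every step, under every representation. The model class has one element. Its observed loss is identically $1$, which meets the kernel condition of [1] whenever the kernel's function space contains the constants. Thus Theorem 1 limits any bound that relies only on those hypotheses.

The term $\Delta H^2$ also distinguishes the two notions of balance. With zero factual–counterfactual distance and only two missing features, no bound improves on order $H^2$ in the stated range of $n$ unless $p_t^\mu$ is also close to $p_t^\pi$.

**Theorem 2.** *Let $n\ge H/\varepsilon$. For every model, every pair of policies as in Section 3, and all $\sigma>0$, $1\le d\le\infty$ and $0\le\Delta\le1$, the statistic $U$ of Section 5 is a valid bound on $\mathcal C(\widehat M,\sigma,d,\Delta)$. Moreover,*

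$$\mathbb E_M\,U\le C\sigma^2\,\mathcal R$$

*for every $M$ in this class with $\sup_{h,s}|\bar\xi_h(s)|\le\sigma/\sqrt{nH}$.*

The accuracy condition covers exact models and models whose one-step error is of parametric size. Theorem 1, with $\widetilde V=0$ and rewards scaled by $\sigma$, shows that Theorem 2 is optimal in the ranges stated after (1).

The rate can be read in terms of the marginal action probability $u=(1-\varepsilon)^H$ used in [1]. For $d=\infty$ and $\Delta=0$, it is of order

$$H\Big(1+\frac{\log(1/u)}{\log N}\Big).$$

So matching the on-policy bound requires $N\ge u^{-\Omega(1)}$, even under perfect balance. The average error is much easier. When $\Delta=0$, the sum $\sum_t \mathbf 1\{a_t=\pi(s_t)\}\,\xi_{H-t}/\mu(a_t\mid s_t)$ is bounded by $2\sigma H$ and has mean $\mathbb E[V_H(s_0)-\widehat V_H(s_0)]$. Averaging it gives the first row of the table.

## 5 Algorithm for Certifying a Model

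The simulation lemma [17], as used in [1], charges the residuals as if they were perfectly correlated across time. We instead estimate their covariances at short lags, and use Definition 2 to control the longer lags.

Let $\ell=\lfloor1/\varepsilon\rfloor$ and $A=\lceil H/\ell\rceil$. Split $\{0,\dots,H-1\}$ into consecutive blocks $I_0,\dots,I_{A-1}$ of length $\ell$, the last possibly shorter. For $b\le c$, define

$$Y_b^c=\sum_{i=0}^{|I_c|-1}\xi_{H-c\ell-i}(s_{b\ell+i},r_{b\ell+i},s_{b\ell+i+1}),\qquad Y_b=Y_b^b .$$

Thus $Y_b^c$ evaluates the residual functions of block $c$ on the transitions of block $b$. For each trajectory and $0\le j\le q<A$, put

$$W_{b,j}=\prod_{t\in I_b\cup\dots\cup I_{b+j}}\frac{\mathbf 1\{a_t=\pi(s_t)\}}{\mu(a_t\mid s_t)},\qquad
Z_{q,j}=\sum_{b=0}^{A-1-q}W_{b,j}\,Y_b\,Y_{b+j}^{b+q}.$$

Choose a window $K$, a number of observed lags $J$, and an extrapolation factor $\Lambda$ as follows.

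* **Without extrapolation.** If $N^{1/(2m)}<16e$, let $K_0=\max\{1,\frac16\log N\}$, $J=K=\min\{A,\lfloor K_0\rfloor\}$ and $\Lambda=1$.
* **With extrapolation.** Otherwise $m=d$. Let $K_0=dN^{1/(2d)}/(16e)$, $K=\min\{A,\lfloor K_0\rfloor\}$, $J=d$ and $\Lambda=\sum_{i=0}^{d-1}2^i\binom{K-1}{i}$.

Let $Z$ be the vector with coordinates $Z_{q,j}$, for $1\le q<K$ and $1\le j\le\min\{q,J\}$. Write $\|\cdot\|$ for its Euclidean norm and $\mathbb E_n$ for the average over trajectories. With $B_0=4A\ell^2\sigma^2$ and $B=4^{J+2}\sqrt K A\ell^2\sigma^2$, the bound is

$$
U=\frac{4A}{K}\left[2\,\mathbb E_nZ_{0,0}+\frac{30B_0}{n}
+\Lambda\sqrt K\left(\|\mathbb E_nZ\|+\sqrt{\frac{60\,\mathbb E_n\|Z\|^2}{n}}+\frac{30B}{n}\right)\right]+32\Delta\sigma^2H^2. \tag{2}
$$

The importance weights span at most $J+1$ blocks. The bound also uses stretches that follow $\pi$ after an earlier deviation, which the reweighted loss of [1] discards.

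## 6 Discussion and Conclusion

We have found the optimal size of a finite sample bound for individual policy values. Balancing state distributions removes the term $\Delta H^2$, but leaves a term governed by what the representation may have missed. The allowed values of $d$ and $\Delta$ cannot be replaced by values learned from data: in $M_0$ the model misses nothing and balance is perfect, yet the bound must pay for both.

The main obstruction does not need a continuous state space. The ring of urns can be reduced to its $(L+1)^m$ vectors of urn sums. For fixed $\varepsilon$, Lemma 1 then uses a number of cells polynomial in $nH$.

The results have limits. We prove that $\Delta H^2$ is necessary only for $d\ge2$ and $n\le e^{\varepsilon\sqrt H}/4$. Some upper limit on $n$ is needed, since full importance sampling eventually gives $O(\sigma^2H)$ for any $\Delta$. The upper bound uses the behavior probabilities. The lower bound allows arbitrary missing features, and does not apply when they are known to lie in a small class. Finally, the ring has few linear features but a transition kernel of large rank, so the optimal exponent for kernels of rank $d$ remains open.

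## Appendix A. Proof of Theorem 1

We first reduce the problem to constructing finite MDPs whose rewards look like those of $M_0$. We then give one construction for each term of (1).

### A.1 Hiding a finite MDP

**Lemma 1.** *Let $M'$ be an MDP with a finite state set $\Omega$, actions $\{0,1\}$ and rewards $\pm1$, run with the policies of Section 4. Suppose that:*

*(a) it satisfies the conditions of Definition 3 with $\widehat V_h=0$ and $\sigma=1$;*

*(b) an involution $\omega\mapsto-\omega$ of $\Omega$ preserves the initial law and negates $V_H$;*

*(c) the law of the actions and rewards of $n$ trajectories is within $1/4$ in total variation of their law under $M_0$.*

*Let $x=\mathbb E V_H(\omega_0)^2$. Then every pair $(\widetilde V,U)$ as in Theorem 1 satisfies $\mathbb P_{M_0}(U\ge x/2)\ge1/2$.*

*Proof.* Let $\nu=n(H+1)$ and $D=20\nu^2$. Cut $[0,1)$ into $D|\Omega|$ equal cells, and let $\tau$ be a bijection from $\Omega\times\{1,\dots,D\}$ to the cells. The MDP $M_\tau$ runs $M'$ and displays each state $\omega$ as a uniform point of the cell $\tau(\omega,i)$, with a fresh uniform index $i$.

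Since the point determines $\omega$, this is an MDP on $[0,1)$. Value functions and invariant spaces lift from $M'$, and total variation distances are preserved. Hence $M_\tau\in\mathcal C(M_0,1,d,\Delta)$.

Draw $\tau$ uniformly. The $\nu$ indices in the data are distinct except with probability at most $\nu^2/(2D)$. Given distinct indices and the trajectories of $M'$, the visited cells are a uniform sample without replacement. This is within $\nu^2/(2D)$ in total variation of a sample with replacement. By (c), the law of the data is within $1/4+\nu^2/D=0.3$ of its law under $M_0$.

Now define $\tau'(\omega,i)=\tau(\omega,i)$ if the index $i$ was used, and $\tau'(\omega,i)=\tau(-\omega,i)$ otherwise. Given the hidden trajectories and indices, $\tau'$ is uniform, and it produces the same data as $\tau$. So with probability at least $0.8$, the value functions $V^\tau$ and $V^{\tau'}$ of both MDPs are within $\sqrt U$ of $\widetilde V$.

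By (b), the two MDPs have the same initial law $p_0$, and $V^{\tau'}=-V^\tau$ on cells with unused indices. On the above event,

$$4U\ge\|V^\tau-V^{\tau'}\|_{p_0}^2\ge4x(1-\nu/D)\ge2x .$$

Therefore $\mathbb P_{M_0}(U\ge x/2)\ge0.8-0.3$. ∎

In each construction below, the involution flips all signs, and (b) is immediate.

### A.2 The ring of urns

There are $m$ urns with $L$ slots each. Each slot holds a ball with a sign, so $\Omega=\{\pm1\}^{m\times L}$. The initial state is uniform.

* Under action $1$ at time $t$, choose independently a uniform slot $X_{k,t}$ in each urn $k$. The ball in slot $X_{k,t}$ of urn $k$ moves to slot $X_{k+1,t}$ of urn $k+1$, simultaneously for all $k$ modulo $m$. The ball leaving urn $m$ is *paid*: its sign is the reward.
* Under action $0$, the reward is a fresh fair sign and the state is redrawn uniformly.

Both actions preserve the uniform law, so $p_t^\pi=p_t^\mu$. If $z_k$ is the sum of the signs in urn $k$, then

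$$\bar r=z_m/L,\qquad Pz_k=(1-1/L)z_k+z_{k-1}/L .$$

The span of $z_1,\dots,z_m$ is thus invariant and contains every $V_h$. Since $m\le d$, condition (a) holds.

Let $e_i$ be the expected number of payments, in $H$ steps under $\pi$, of the ball that starts in slot $i$. It does not depend on the signs. We have $V_H(\omega)=\sum_ie_i\omega_i$ and $\sum_ie_i=H$, so

$$\mathbb EV_H(\omega_0)^2=\sum_ie_i^2\ge\frac{H^2}{mL}. \tag{3}$$

To check (c), consider $T$ consecutive steps of action $1$ from a uniform state. Let $G$ be the graph on $\{1,\dots,T\}$ joining $i<j$ when they are consecutive payment times of the same ball. It depends only on the slot choices and is a disjoint union of paths. Put

$$\theta_t=\binom{t-1}{m-1}L^{-m},\qquad t\ge1 .$$

**Lemma 2.** *For every set $F$ of pairs $i<j$, we have $\mathbb P(F\subseteq G)\le\prod_{ij\in F}\theta_{j-i}$.*

*Proof.* Suppose $ij\in G$. The ball paid at time $t_0=i$ enters urn $1$. It then leaves urns $1,\dots,m$ at times $t_0<t_1<\dots<t_m=j$. There are $\binom{j-i-1}{m-1}$ such schedules. Each forces

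$$X_{k,t_k}=X_{k,t_{k-1}},\qquad k=1,\dots,m, \tag{4}$$

because the ball leaves urn $k$ from the slot that it entered.

Different edges of $G$ use different pairs $(k,t_k)$. Indeed, such a pair identifies one ball and one interval between its consecutive payments.

Fix a schedule for each edge of $F$, with all the pairs $(k,t_k)$ distinct. Each of the $m|F|$ equations (4) then sets a different slot choice equal to an earlier one. Revealing the choices in time order shows that all the equations hold with probability $L^{-m|F|}$. A union bound over schedules finishes the proof. ∎

Write $\mathsf h^2(p,p')=1-\int\sqrt{pp'}$ for the squared Hellinger distance. It is at most $\min\{1,\chi^2\}$, is subadditive over products, and satisfies $\mathrm{TV}\le\sqrt{2\mathsf h^2}$.

**Lemma 3.** *The law of the $T$ rewards has $\mathsf h^2\le32\sum_{1\le i<j\le T}\theta_{j-i}^2$ from the uniform law on $\{\pm1\}^T$.*

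*Proof.* Given $G$, the rewards are fair signs, equal within components and independent across components. Since $G$ is a forest, their density with respect to the uniform law is $\prod_{ij\in G}(1+r_ir_j)$.

Let $G'$ be an independent copy of $G$, and let $r$ be uniform. Then

$$1+\chi^2=\mathbb E\prod_{ij\in G}(1+r_ir_j)\prod_{ij\in G'}(1+r_ir_j)=\sum_{(F,F')}\mathbb P(F\subseteq G)\,\mathbb P(F'\subseteq G'),$$

where the sum is over pairs of edge sets whose union, with multiplicity, has only even degrees.

Join every pair $i<j$ by a red and a blue edge, each of weight $\theta_{j-i}$. Give an edge set the product $w$ of its weights. By Lemma 2, the sum above is at most the total weight of the even subgraphs of this multigraph. Each even subgraph is an edge-disjoint union of cycles, with cycles of length two allowed. Hence

$$1+\chi^2\le\prod_{\gamma\text{ a cycle}}(1+w(\gamma))\le\exp\sum_\gamma w(\gamma).$$

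Let $\Theta$ be the symmetric matrix with zero diagonal and off-diagonal entries $\theta_{|i-j|}$, and let $y=2\|\Theta\|_F$. Cycles of length $k\ge2$ have total weight at most $\operatorname{tr}((2\Theta)^k)\le y^k$.

If $y\le1/2$, this gives $\chi^2\le e^{2y^2}-1\le4y^2$. If $y>1/2$, then $\mathsf h^2\le1\le4y^2$. In either case $\mathsf h^2\le4y^2=32\sum_{i<j}\theta_{j-i}^2$. ∎

The actions have the same law in the ring and in $M_0$. Given the actions, the maximal runs of action $1$ are independent and start from uniform states. All other rewards are independent fair signs. Two times at distance $t$ lie in the same run with probability at most $(1-\varepsilon)^t$. Applying Lemma 3 to each run and averaging over actions, the full law of actions and rewards satisfies

$$\mathsf h^2\le32\,nH\sum_{t\ge1}\theta_t^2(1-\varepsilon)^t .$$

Let $\rho=\sqrt{1-\varepsilon}$, so that $1-\rho\ge\varepsilon/2$. The negative binomial series gives

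$$\sum_t\binom{t-1}{m-1}\rho^t=\Big(\frac\rho{1-\rho}\Big)^m\le(2/\varepsilon)^m .$$

Each term is at most $(2/\varepsilon)^{m-1}$, because $\binom{t-1}{m-1}(1-\rho)^{m-1}\rho^{t-m}$ is a binomial probability. The squares of the terms therefore sum to at most $(2/\varepsilon)^{2m-1}$, and

$$\mathsf h^2\le16N\Big(\frac2{\varepsilon L}\Big)^{2m}.$$

Take $L=\lceil46N^{1/(2m)}/\varepsilon\rceil\le47N^{1/(2m)}/\varepsilon$. Then $\mathsf h^2\le16/23^2<1/32$, so (c) holds. By (3), Lemma 1 applies with

$$x\ge\frac{\varepsilon H^2}{47\,mN^{1/(2m)}}. \tag{5}$$

### A.3 The noise term

Take one urn of $H$ balls with independent fair signs. Under either action, pay a uniformly chosen ball and replace it by a new ball with a fresh fair sign. No ball is paid twice, so (c) holds with distance zero.

The state is always uniform. The sum $z$ of the signs satisfies $\bar r=z/H$ and $Pz=(1-1/H)z$, so (a) holds with one feature and no imbalance. Finally $V_H=(1-(1-1/H)^H)z$, and Lemma 1 applies with

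$$x\ge(1-e^{-1})^2H\ge H/3. \tag{6}$$

### A.4 The imbalance term

Assume $d\ge2$ and $n\le e^{\varepsilon\sqrt H}/4$. Put

$$k=\lceil\sqrt H\rceil,\qquad\lambda=1-1/H,\qquad y_t=\tfrac12(1-\lambda^t),\qquad S_t=1-\sum_{i=0}^{t-1}y_i .$$

Since $y_i\le i/(2H)$, we have $S_k\ge1-k(k-1)/(4H)\ge1/2$.

The state consists of one ball with a fixed fair sign, and a mode. The mode is a clock value $0,\dots,k-1$, or one of *dormant*, *active* and *dead*. It starts at clock $0$ with probability $\Delta$, and is dead otherwise. Whenever the ball is not paid, the reward is a fresh fair sign. Action $0$ makes the ball dead without paying it. Under action $1$:

* At clock $t$, the ball is paid with probability $y_t/S_t$, and then dies. Otherwise the clock advances.
* When the clock would reach $k$, the ball becomes active with probability $y_k/S_k$, dormant with probability $(\frac12-y_k)/S_k$, and dead otherwise.
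* A dormant ball is not paid. It becomes active with probability $1/H$, and otherwise stays dormant.
* An active ball is paid and stays active. A dead ball is not paid and stays dead.

Under $\pi$, a ball at clock $t$ is paid $j$ steps later with probability $y_{t+j}/S_t$. For $t+j<k$, this holds because it reaches clock $t+j$ with probability $S_{t+j}/S_t$. For $t+j=k+i$, it follows from

$$y_k+(\tfrac12-y_k)(1-\lambda^i)=y_{k+i}.$$

From the dormant, active and dead modes, the corresponding probabilities are $1-\lambda^j$, $1$ and $0$. Thus $P^j\bar r=f+\lambda^jg$ for two fixed functions $f$ and $g$. The span of the $P^j\bar r$ is invariant, contains every $V_h$, and has dimension at most two. Initially dead balls behave identically under both policies, so $\mathrm{TV}(p_t^\pi,p_t^\mu)\le\Delta$. This proves (a).

Unless the first $k$ actions all equal $1$, the ball is paid at most once, and the rewards are independent fair signs given the actions. The distance in (c) is therefore at most $n(1-\varepsilon)^k\le1/4$. Lemma 1 applies with

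$$x=\Delta\Big(\sum_{t=0}^{H-1}y_t\Big)^2=\Delta\Big(\frac{H\lambda^H}2\Big)^2\ge\frac{\Delta H^2}{64}. \tag{7}$$

The first claim of Theorem 1 follows from the larger of (5) and (6). The second follows from the largest of (5), (6) and (7), which is at least $\mathcal R/192$. ∎

## Appendix B. Proof of Theorem 2

We use the following bounds throughout:

$$A\ell\le2H,\qquad\varepsilon H\le A\le4\varepsilon H,\qquad W_{b,j}\le(1-\varepsilon)^{-(j+1)\ell}\le4^{j+1}.$$

Also $|Y_b^c|\le\ell\sigma$ whenever block $b$ follows $\pi$. Consequently $0\le Z_{0,0}\le B_0$ and $\|Z\|\le B$.

Let $\mathbb E^{(b)}$ denote expectation when $\mu$ is used before time $b\ell$ and $\pi$ from then on. For a function $f$ of the transitions in blocks $b,\dots,b+j$, a change of measure gives

$$\mathbb E_\mu[W_{b,j}f]=\mathbb E^{(b)}f,\qquad\mathbb E_\mu[(W_{b,j}f)^2]\le4^{j+1}\mathbb E^{(b)}f^2. \tag{8}$$

Write $\Gamma_{q,j}=\mathbb E_\mu Z_{q,j}=\sum_{b=0}^{A-1-q}\mathbb E^{(b)}[Y_bY_{b+j}^{b+q}]$.

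### B.1 Validity

**Lemma 4.** *For every MDP in the class,*

$$\|\widehat V_H-V_H\|_{p_0}^2\le\frac{4A}K\sum_{q=0}^{K-1}|\Gamma_{q,q}|+32\Delta\sigma^2H^2 .$$

*Proof.* The residuals telescope to $\sum_bY_b=\sum_tr_t-\widehat V_H(s_0)$. By Jensen's inequality, the left side is at most $\mathbb E_\pi(\sum_bY_b)^2$.

Set $Y_b=0$ outside $0\le b<A$. Then $K\sum_bY_b=\sum_{i=1-K}^{A-1}\sum_{j=0}^{K-1}Y_{i+j}$. Applying Cauchy–Schwarz to the outer sum gives van der Corput's inequality,

$$\Big(\sum_bY_b\Big)^2\le\frac{A+K-1}{K^2}\sum_{|q|<K}(K-|q|)\sum_bY_bY_{b+|q|}.$$

Since $K\le A$, it follows that

$$\mathbb E_\pi\Big(\sum_bY_b\Big)^2\le\frac{4A}K\sum_{q=0}^{K-1}\Big|\sum_b\mathbb E_\pi[Y_bY_{b+q}]\Big| .$$

The expectations of $Y_bY_{b+q}$ under $\mathbb E_\pi$ and $\mathbb E^{(b)}$ differ only through the law of $s_{b\ell}$, and hence by at most $2\Delta\ell^2\sigma^2$. Replacing all of them costs at most $8A^2\ell^2\Delta\sigma^2\le32\Delta\sigma^2H^2$. ∎

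**Lemma 5.** *For every MDP in the class and $1\le q<K$,*

$$|\Gamma_{q,q}|\le\Lambda\max_{1\le j\le\min\{q,J\}}|\Gamma_{q,j}| .$$

*Proof.* Without extrapolation, $J=K$ and there is nothing to prove. So let $J=d$, and let $\mathcal F$ be the space in Definition 2. It contains

$$\bar\xi_h=(V_h-\widehat V_h)-P(V_{h-1}-\widehat V_{h-1}).$$

It therefore also contains $g_c=\sum_{i=0}^{|I_c|-1}P^i\bar\xi_{H-c\ell-i}$. Let $Q$ be the restriction of $P^\ell$ to $\mathcal F$. For $1\le j\le q$, the Markov property gives

$$\Gamma_{q,j}=\sum_{b=0}^{A-1-q}\mathbb E^{(b)}\big[Y_b\cdot(Q^{j-1}g_{b+q})(s_{(b+1)\ell})\big]. \tag{9}$$

Since $Q$ does not increase the supremum norm, its eigenvalues lie in the closed unit disc. List them with multiplicity as $\lambda_1,\dots,\lambda_d$, adding zeros if $\dim\mathcal F<d$. By Cayley–Hamilton, $\prod_i(Q-\lambda_i)=0$. Newton interpolation of $z^{q-1}$ at these nodes then gives

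$$Q^{q-1}=\sum_{i=0}^{\min\{q,d\}-1}\alpha_i\prod_{k=1}^i(Q-\lambda_k).$$

The divided difference $\alpha_i$ is the sum of all monomials of degree $q-1-i$ in $\lambda_1,\dots,\lambda_{i+1}$, so $|\alpha_i|\le\binom{q-1}i$. The coefficients of the $i$th product have absolute sum at most $2^i$.

Hence $Q^{q-1}=\sum_{j=1}^{\min\{q,d\}}\beta_jQ^{j-1}$ with $\sum_j|\beta_j|\le\Lambda$. The coefficients do not depend on $b$, so (9) gives $\Gamma_{q,q}=\sum_j\beta_j\Gamma_{q,j}$. ∎

Lemmas 4 and 5, with Cauchy–Schwarz over $q$, show that

$$\|\widehat V_H-V_H\|_{p_0}^2\le\frac{4A}K\Big[\mathbb EZ_{0,0}+\Lambda\sqrt K\,\|\mathbb EZ\|\Big]+32\Delta\sigma^2H^2. \tag{10}$$

A random variable $X\in[0,v]$ has variance at most $v\,\mathbb EX$. By Chebyshev's inequality, with probability at least $29/30$,

$$\mathbb EX\le\mathbb E_nX+\sqrt{30v\,\mathbb EX/n},\qquad\text{and so}\qquad\mathbb EX\le2\,\mathbb E_nX+30v/n .$$

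Apply this to $Z_{0,0}$ and to $\|Z\|^2$. By Markov's inequality, also $\|\mathbb E_nZ-\mathbb EZ\|^2\le30\,\mathbb E\|Z\|^2/n$ with probability at least $29/30$. All three events hold with probability at least $0.9$, and then the right side of (10) is at most (2). Thus $U$ is valid.

### B.2 Size for an accurate model

Suppose that $|\bar\xi_h|\le\sigma/\sqrt{nH}$. Define $\mathring Y_b^c$ and $\mathring Z$ as before, but from the centered residuals $\xi_h-\bar\xi_h$. Under $\pi$, given the past at the start of block $b$, the variable $\mathring Y_b^c$ has mean zero and second moment at most $\ell\sigma^2$. Moreover,

$$|Y_b^c-\mathring Y_b^c|\le\frac{\ell\sigma}{\sqrt{nH}}\le\sigma\sqrt{\ell/N}. \tag{11}$$

It follows that $\mathbb EZ_{0,0}\le4A\ell\sigma^2\le8\sigma^2H$.

Fix $1\le j\le q$. The $b$th summand of $\mathring Z_{q,j}$ is determined at the end of block $b+j$, and has mean zero given the past at the start of that block. So the summands are orthogonal under $\mu$, and (8) gives

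$$\mathbb E\mathring Z_{q,j}=0,\qquad\mathbb E\mathring Z_{q,j}^2\le4^{j+1}A\ell^2\sigma^4 .$$

By (11), the difference $Y_bY_{b+j}^{b+q}-\mathring Y_b\mathring Y_{b+j}^{b+q}$ has root mean square at most $3\ell\sigma^2/\sqrt N$ under $\mathbb E^{(b)}$. By (8) and Minkowski's inequality,

$$\big(\mathbb E(Z_{q,j}-\mathring Z_{q,j})^2\big)^{1/2}\le2^{j+1}\cdot\frac{3A\ell\sigma^2}{\sqrt N}.$$

Let $\kappa=2^{J+2}\sqrt K\sigma^2H/\sqrt N$. Summing squares over $(q,j)$, and using $A\ell\le2H$ and $nA\ge N$, we obtain

$$\big(\mathbb E\|\mathring Z\|^2/n\big)^{1/2}\le2\kappa,\qquad\big(\mathbb E\|Z-\mathring Z\|^2\big)^{1/2}\le6\kappa .$$

Hence both $\mathbb E\|\mathbb E_nZ\|$ and $\mathbb E\sqrt{\mathbb E_n\|Z\|^2/n}$ are at most $8\kappa$.

The condition $n\ge H/\varepsilon$ gives $B_0/n\le8\sigma^2$. It also gives $\ell/n\le1/\sqrt N$, and so $B/n\le2^{J+3}\kappa$. Substituting in (2),

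$$\mathbb EU\le C\sigma^2H\,\frac AK\Big(1+\frac{4^JK\Lambda}{\sqrt N}\Big)+32\Delta\sigma^2H^2. \tag{12}$$

It remains to check the two choices of parameters.

*Without extrapolation,* $4^JK\Lambda\le8^{K_0}\le8\sqrt N$. In this case $mN^{1/(2m)}\le32e\log N\le CK_0$.

*With extrapolation,* $mN^{1/(2m)}=16eK_0$ and $K_0\ge\max\{K,d\}$. Using $K\binom{K-1}i=(i+1)\binom K{i+1}$ and $d\le2^d$,

$$4^dK\Lambda\le16^d\sum_{i=1}^d\binom Ki\le\Big(\frac{16eK_0}d\Big)^d=\sqrt N .$$

In both cases the parenthesis in (12) is at most $9$, and

$$\frac AK\le1+\frac{2A}{K_0}\le1+\frac{C\varepsilon H}{mN^{1/(2m)}} .$$

Therefore $\mathbb EU\le C\sigma^2\mathcal R$. ∎
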